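\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{On the limits of linear reduction of integer programs to a knapsack problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
{\small Consider integer programs with constraints $Ax=b$, $x\ge0$, where $A$ and $b$ are integral and nonnegative, and put $\Pi=\prod(b_i+1)$. Veselov reduced them, using a linear penalty, to a knapsack problem with right-hand side $\Pi-1$. We prove that the exponent of $\Pi$ cannot be lowered even by an affine change of variables. For every $\varepsilon>0$ and every $b$ with $\Pi$ large enough, there is a matrix $A$ with $(\log\Pi)^{O_\varepsilon(1)}$ columns for which every linear reduction to one equation has a number of absolute value at least $\Pi^{1-\varepsilon}$ or has $\Pi^{\Omega_\varepsilon(\log\log\Pi)}$ variables. We also construct systems of two equations that reduce with a penalty to a knapsack problem with positive weights and right-hand side $N$, while every single equation with the same solutions has right-hand side $2^{\Omega(N)}$. This gap is the largest possible, up to the constant in the exponent.}
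\bigskip

{\bf Introduction.} For an integral $m\times n$ matrix $A$ and an integral vector $b$, write $M(A,b)$ for the set of nonnegative integral solutions of $Ax=b$. Write $Q(A,b)$ for its convex hull and $V(A,b)$ for the vertex set of $Q(A,b)$. For $b\ge0$ put $\Pi=\Pi(b)=\prod_{i=1}^m(b_i+1)$. The all-ones vector is $e$, the unit vectors are $e_j$, and $\log$ is to base 2.

Classical aggregation replaces a system by one equation with the same solutions; see [1], [2]. Veselov [3] (see also [4]) asked only for a {\it V-aggregating} vector $f$, one with $V(A,b)\subseteq V(f^TA,f^Tb)$. For nonnegative $A$ and $b$ he took $f_i=\prod_{l<i}(b_l+1)$. Then $f^Tb=\Pi-1$, and $Q(A,b)$ is the face of $Q(f^TA,f^Tb)$ on which the penalty $e^TAx$ is least. He also proved that
\begin{equation}\label{ves}
\prod_j(x_j+1)\le a_0+1\qquad\mbox{if }a\ge0\mbox{ and }x\in V(a^T,a_0).
\end{equation}
So $\Pi-1$ is optimal for the identity matrix. But that program has one feasible point, and the bound disappears if the variables may be changed.

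To allow such changes, we call a {\it linear reduction} of $(A,b)$ a triple consisting of
\begin{itemize}
\item an equation $a^Ty=a_0$ in $q$ variables, with integral coefficients of any signs;
\item a face $G$ of $Q(a^T,a_0)$;
\item a real affine map $\pi$ with $\pi(G)=Q(A,b)$.
\end{itemize}
Suppose that $Q(A,b)$ is bounded and that $G$ is the set where $h^Ty$ is least. Then minimizing $c^T\pi(y)+Hh^Ty$ over $M(a^T,a_0)$, with $H$ large, minimizes $c^Tx$ over $Q(A,b)$. The {\it size} of the reduction is $N=\max_{0\le j\le q}|a_j|$. If $a\ge0$, the variables with $a_j>a_0$ can be deleted, and then $N=a_0$. Thus the reduction of [3] has size $\Pi-1$.

Some lower bounds for linear reductions follow from work on extended formulations. The theorem of Fiorini and Pashkovich [5] on bipartite matchings gives $qN\ge\Pi^{1/2-o(1)}$ for $b=e$ and $a>0$. Rothvoss's theorem [6] applies to all extended formulations but gives a smaller exponent. For $b=e$ the exponent 1 is suggested by the unproved Set Cover Conjecture [7].

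Theorem 1 below gives the exponent $1-\varepsilon$ unconditionally, for every $b$ with large $\Pi$ and a suitable matrix $A$. It bounds $N$ itself and allows $\Pi^{\kappa\log\log\Pi}$ variables, where $\kappa=\kappa(\varepsilon)>0$. This restriction is necessary up to the value of $\kappa$. Theorems 2 and 3 keep the original variables. They show that a penalty can save an exponential amount over classical aggregation, and that for positive weights it cannot save more.
\medskip

{\bf Main result.} We first show that a reduction builds every vertex from a short list of nonnegative pieces. The device of making the pieces nonnegative by a potential comes from [5]. The counting that follows is in the spirit of Jerrum and Snir [8].

\begin{lemma}\label{pieces}
Let $M(A,b)\ne\emptyset$, and let $(A,b)$ have a linear reduction of size $N$ with $q$ variables. There are sets ${\cal D}\subset\mathbf{R}^n_{\ge0}$ and ${\cal T}\subset\mathbf{R}^m$ with
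$$|{\cal D}|\le(2N+1)q+2,\qquad|{\cal T}|\le2N+2,$$
such that every $x\in V(A,b)$ is an ordered sum of vectors from $\cal D$ in which every partial sum $u$ satisfies $Au\in\cal T$.
\end{lemma}
Proof. Write $\pi(y)=Ry+\pi(0)$ and $F=G\cap M(a^T,a_0)$. Then $G$ is the convex hull of $F$. For an integer $s$, let $Y_s$ consist of the $z\in M(a^T,s)$ such that $z\le y$ for some $y\in F$. We use only those $s\in[-N,N]$ with $Y_s\ne\emptyset$.

Let $z,z'\in Y_s$, where $z\le y\in F$ and $z'\le y'\in F$. The points $y-z+z'$ and $y'-z'+z$ lie in $M(a^T,a_0)$, and their midpoint lies in the face $G$. Hence
\begin{equation}\label{swap}
y-z+z'\in F,\qquad \pi(y)-Rz+Rz'\in Q(A,b).
\end{equation}
In particular, $ARz'=ARz$ and $Rz'\ge Rz-\pi(y)$. So the coordinatewise infimum $\varphi(s)$ of $Rz'$ over $z'\in Y_s$ is finite. Put $u(z)=Rz-\varphi(s)$. Then $0\le u(z)\le\pi(y)$, and $Au(z)$ depends only on $s$. Let $\cal T$ consist of these values $Au(z)$ and of $b$.

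Suppose also that $z+e_j\le y$ and $|s+a_j|\le N$. By (\ref{swap}), $z'+e_j\in Y_{s+a_j}$ for all $z'\in Y_s$. Therefore
$$u(z+e_j)-u(z)=Re_j+\varphi(s)-\varphi(s+a_j)\ge0.$$
This difference depends only on $s$ and $j$. Let $\cal D$ consist of these differences and of the two nonnegative vectors $u(0)$ and $\pi(y)-u(y)=\pi(0)+\varphi(a_0)$.

A vertex $x$ equals $\pi(y)$ for some $y\in F$. Go from $z^0=0$ to $z^l=y$ by adding unit vectors. While possible, add one of positive weight when $a^Tz^i\le0$ and one of negative weight when $a^Tz^i>0$. Once this is impossible, the remaining steps move $a^Tz^i$ monotonically to $a_0$. Thus $|a^Tz^i|\le N$ for all $i$, and the required sum is
$$x=u(z^0)+\sum_{i=1}^l\bigl(u(z^i)-u(z^{i-1})\bigr)+\bigl(\pi(y)-u(y)\bigr).\eqno\square$$

Next we split a positive integer $\beta$ at random into $k$ parts, in such a way that the sum of any half of the parts is uniform on $\{0,\dots,\beta\}$. P\'olya's urn does this. Take $k$ boxes, each of initial weight $2/k$, and throw $\beta$ balls in turn. A ball falls into a box with probability proportional to its weight, and increases that weight by 1. Let $t_j$ be the final number of balls in box $j$.

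\begin{lemma}\label{urn}
{\rm(i)} Each ball is uniformly distributed over the boxes. Any $l$ given boxes are all occupied with probability at most $(\beta/k)^l$.

{\rm(ii)} Let $S$ be a set of boxes with $\alpha=2|S|/k\in[1,2)$, and let $\theta_j>0$ for $j\in S$. Then for every real $\tau$,
$$\Pr\Bigl(\sum_{j\in S}\theta_jt_j=\tau\Bigr)\le(\beta+1)^{2\alpha-3}.$$
\end{lemma}
Proof. Write $(z)_r=z(z+1)\cdots(z+r-1)$. A given sequence of throws with counts $t_j$ has probability $\prod_j(2/k)_{t_j}/(\beta+1)!$, which does not depend on the order of the throws. Hence $l$ given balls fall into $l$ given distinct boxes, in a given order, with probability $(2/k)^l/(l+1)!\le k^{-l}$. There are at most $\beta^l$ choices of the balls, and (i) follows.

Summing the same formula over the boxes outside $S$ shows that $S$ receives exactly $r$ balls with probability
$$P_r=\frac1{\beta+1}\cdot\frac{(\alpha)_r}{r!}\cdot\frac{(2-\alpha)_{\beta-r}}{(\beta-r)!}.$$
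It also shows that, given $r$, the counts in $S$ are distributed as after $r$ throws in an urn having only the boxes of $S$. In one run of this smaller urn, $\sum\theta_jt_j$ increases strictly, so it equals $\tau$ for at most one $r$. The conditional probabilities of the event in (ii) therefore sum to at most 1, and its probability is at most $\max_rP_r$. The last factor of $P_r$ is at most 1. Since $1/l\le2\ln(1+1/l)$, the middle factor is
$$\prod_{l=1}^r\Bigl(1+\frac{\alpha-1}l\Bigr)\le(\beta+1)^{2(\alpha-1)}.\eqno\square$$

We can now treat right-hand sides with bounded entries.

\begin{lemma}\label{bounded}
For every $\varepsilon\in(0,1)$ and every integer $B\ge1$ there are $K,\kappa>0$ with the following property. If $m$ is large enough and $b\in\{1,\dots,B\}^m$, there is a nonnegative integral matrix $A$ with at most $m^K$ columns, all nonzero, such that $M(A,b)\ne\emptyset$ and every linear reduction of $(A,b)$ with at most $m^{\kappa m}$ variables has size at least $\Pi^{1-\varepsilon}$.
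\end{lemma}
Proof. Put $\eta=\varepsilon/12$. Choose $\delta\in(0,\eta/5]$, and then an integer $\rho\ge1$, so that
\begin{equation}\label{par}
\Bigl(\frac{12(B+1)^2}{\delta}\Bigr)^\delta\le2^\eta,\qquad 1-\frac{2B^2}{\rho\delta}\ge2^{-\delta}.
\end{equation}
Put $\kappa=\eta\delta/4$, $k=\lfloor\delta m\rfloor$, $d=\lceil\eta k\rceil$ and $I=\{k+1,\dots,m\}$. For large $m$ we have $k\ge\delta m/2$, $d\ge2\kappa m$ and $4d/k\le5\eta$.

{\it The matrix.} The columns of $A$ are the vectors $b_je_j+w$, indexed by pairs $(j,w)$. Here $1\le j\le k$, and $w$ is any integral vector with $0\le w\le b$ that has at most $\rho$ nonzero entries, all in $I$. There are at most $m(Bm+1)^\rho\le m^K$ columns for a suitable $K$. By the first $k$ equations, a solution uses exactly one column for each $j$. So all solutions are 0/1 vectors, and hence vertices.

Take a reduction of size $N$ with $q\le m^{\kappa m}$. We may assume $N\le\Pi\le(B+1)^m$. Let $\cal D$ and $\cal T$ be given by Lemma \ref{pieces}.

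{\it A random vertex.} Let $T=(t_{ij})$, $i\in I$, $1\le j\le k$, be a random matrix with independent rows, row $i$ being produced by the urn with $\beta=b_i$. Let $E_1$ be the event that each column $T_j$ has at most $\rho$ nonzero entries. On $E_1$ the pairs $(j,T_j)$ form the support of a vertex $x(T)$.

Reveal the rows one by one. At any time at most $Bm/\rho$ columns have $\rho$ or more nonzero entries. By Lemma \ref{urn}(i), the next row avoids these columns with probability at least $1-B^2m/(\rho k)$. By (\ref{par}),
$$\Pr(E_1)\ge2^{-\delta m}.$$

Let $E_2$ be the event that $T$ has at least $d$ zero columns. Looking only at the first ball of each row, we get, for large $m$,
$$\Pr(E_2)\le2^k(1-\eta)^{m-k}\le2^{\delta m-\eta m/2}\le\tfrac14\,2^{-\delta m}.$$

Let $E_3$ be the event that $E_1$ holds, $E_2$ fails, and $v\le x(T)$ for some $v\in\cal D$ with at least $2d$ nonzero entries. Fix a vector $v$ for which this can happen. Its support contains $d$ pairs $(j,w)$ with distinct $j$ and $w\ne0$. For each of them fix a row $i(j)$ with $w_{i(j)}\ne0$. The inequality $v\le x(T)$ forces $t_{i(j),j}\ne0$ for these $d$ values of $j$. By Lemma \ref{urn}(i) and independence of the rows, this has probability at most $(B/k)^d$. So, for large $m$,
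$$\Pr(E_3)\le5(B+1)^m\,m^{\kappa m}\Bigl(\frac{2B}{\delta m}\Bigr)^{2\kappa m}\le\tfrac14\,2^{-\delta m}.$$

Hence, with probability at least $\frac122^{-\delta m}$, the event $E_1$ holds while $E_2$ and $E_3$ fail. Then every term of the sum for $x(T)$ in Lemma \ref{pieces} has fewer than $2d$ nonzero entries. Take the first partial sum $u$ with at least $k/2$ nonzero entries. Its support is $\{(j,T_j):j\in S\}$ for a set $S$ with
\begin{equation}\label{half}
1\le2|S|/k\le1+5\eta.
\end{equation}
Put $\tau=Au\in\cal T$. The nonzero entries of $u$ give a positive solution $\theta$ of the system
\begin{equation}\label{sys}
\sum_{j\in S}t_{ij}\theta_j=\tau_i\qquad(i\in I).
\end{equation}

{\it The count.} Fix $\tau$ and a set $S$ satisfying (\ref{half}). We bound the probability that (\ref{sys}) has a positive solution. The coefficient rows of (\ref{sys}) are always spanned by those in some set $J\subseteq I$ with $|J|\le k$. There are at most $(3/\delta)^{\delta m}$ possible sets $J$.

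Fix $J$ and condition on the rows of $T$ in $J$. If the equations in $J$ have a positive solution, fix one, say $\theta^*$. If the whole system is solvable and the rows in $J$ span the others, then $\theta^*$ satisfies all the equations. The remaining rows are independent of $\theta^*$ and of each other. By Lemma \ref{urn}(ii), the probability that $\theta^*$ satisfies them is at most
$$\prod_{i\in I\setminus J}(b_i+1)^{-1+10\eta}\le(B+1)^{2k}\,\Pi^{-1+10\eta}.$$
Summing over $\tau$, $S$ and $J$ gives
$$\tfrac12\,2^{-\delta m}\le|{\cal T}|\;2^{\delta m}(3/\delta)^{\delta m}(B+1)^{2\delta m}\,\Pi^{-1+10\eta}.$$
By (\ref{par}) and $2^m\le\Pi$, we obtain $2N+2\ge|{\cal T}|\ge\frac12\Pi^{1-11\eta}$. So $N\ge\Pi^{1-\varepsilon}$ for large $m$. $\square$
\medskip

Large entries of $b$ are handled by the method of [3] itself.

\begin{theorem}\label{main}
For every $\varepsilon\in(0,1)$ there are $K,\kappa,\Pi_0>0$ with the following property. For every $m\ge1$ and every nonnegative $b\in\mathbf{Z}^m$ with $\Pi=\Pi(b)\ge\Pi_0$, there is a nonnegative integral matrix $A$ with at most $(\log\Pi)^K$ columns such that $M(A,b)$ is finite and nonempty, and every linear reduction of $(A,b)$ with at most $\Pi^{\kappa\log\log\Pi}$ variables has size at least $\Pi^{1-\varepsilon}$.
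\end{theorem}
Proof. Choose $B$ with $(B+1)^{\varepsilon/2}\ge2$. We construct a vector $b'$ and a block diagonal matrix $D$ with $Db'=b$. If $b_i=0$, row $i$ of $D$ is zero. If $1\le b_i\le B$, we keep $b_i$ as an entry of $b'$ and use the block $(1)$. If $b_i>B$, we replace $b_i$ by $l=\lfloor\log(b_i+1)\rfloor$ ones and use the block
$$(1,\,2,\,\dots,\,2^{l-2},\ b_i+1-2^{l-1}).$$
The entries of this block sum to $b_i$, and each exceeds the sum of the preceding ones. So the all-ones vector is the lexicographically largest solution of equation $i$, read from the right. It follows that $b'\in V(D,b)$.

For $b_i>B$ we have $(b_i+1)^{1-\varepsilon/2}\le2^l\le b_i+1$. Hence $\Pi^{1-\varepsilon/2}\le\Pi(b')\le\Pi$, and the length $m'$ of $b'$ satisfies
\begin{equation}\label{len}
\frac{\log\Pi}{2\log(B+1)}\le m'\le\log\Pi.
\end{equation}
Let $A'$ be given by Lemma \ref{bounded} for $b'$ and $\varepsilon/2$, and put $A=DA'$. Its columns are nonnegative and nonzero, so $M(A,b)$ is finite. The map $x\mapsto A'x$ sends $Q(A,b)$ into $Q(D,b)$. The preimage of the vertex $b'$ is a face of $Q(A,b)$, and this face is $Q(A',b')$.

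Given a linear reduction of $(A,b)$, replace $G$ by its face $G\cap\pi^{-1}(Q(A',b'))$. This is a linear reduction of $(A',b')$ with the same equation. By (\ref{len}), Lemma \ref{bounded} applies to it if the present $\kappa$ is small enough and $\Pi_0$ is large enough. Its size is therefore at least $\Pi(b')^{1-\varepsilon/2}\ge\Pi^{1-\varepsilon}$. The bound on the number of columns also follows from (\ref{len}). $\square$
\medskip

For $b=e$ the program constructed is a set partitioning problem whose sets have size bounded in terms of $\varepsilon$. For $m=1$ it is itself a knapsack problem.

The restriction on the number of variables has the right order in the exponent. By (\ref{ves}) and the reduction of [3], every $x\in V(A,b)$ satisfies $\prod(x_j+1)\le\Pi$. So there are at most $(n+1)^{\log\Pi}$ possible supports. A support of size $s$ carries at most $\Pi^2(\sum_{l\ge2}l^{-2})^s\le\Pi^2$ vertices. For $n\le(\log\Pi)^K$ this gives $|V(A,b)|\le\Pi^{O(\log\log\Pi)}$. With one variable $y_v$ for each vertex $v$, the equation $\sum y_v=1$ and the map $\pi(y)=\sum y_vv$ give a reduction of size 1.

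\paragraph{Gain from the penalty.}
From now on the variables are not changed. For the multipliers $f$ of [3] the penalty saves only a polynomial amount, because the vector $(\Pi+1)f+e$ already aggregates in the classical sense. Indeed, an integral $t\ge0$ with $f^Tt\ne f^Tb$ satisfies $|e^T(t-b)|\le\Pi\,|f^T(t-b)|$. So the new equation forces $f^Tt=f^Tb$ and $e^Tt=e^Tb$, and then $t=b$ by [3]. Other V-aggregating vectors can save much more.

\begin{theorem}\label{gap}
Let $r\ge1$ and $N\ge720r+360$ be integers. There is a nonnegative integral system $Ax=b$ of two equations, the first being $a^Tx=N$ with $a>0$, with the following properties.

{\rm(i)} $Q(A,b)$ is the nonempty face of $Q(a^T,N)$ on which $e^TAx$ is least. In particular, $(1,0)^T$ is V-aggregating.

{\rm(ii)} Every integral equation with $M(g^T,g_0)=M(A,b)$ has $|g_0|\ge3^r$.

{\rm(iii)} If an integral penalty $g^Tx$ attains its minimum over $M(a^T,N)$ exactly on $M(A,b)$, then $\max_j|g_j|\ge3^r/4$.
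\end{theorem}
Proof. Put $k=4r+2$ and $L=9k$, so that $N\ge20L$. We write solutions as formal sums of items. The items and their weights are
$$\begin{array}{lll}
X_i:&L+i&(0\le i\le k),\\
Y_i:&5L+4i&(0\le i\le k),\\
Z_i:&N-(9L+8i+4)&(0\le i\le k-1),\\
W_i:&N-(6L+5i+2)\quad&(2\le i\le k-2).
\end{array}$$
Let $a$ be the vector of weights. The following sums have weight $N$:
\begin{align}
&4X_i+Y_{i+1}+Z_i,&&4X_{i+1}+Y_i+Z_i,\label{one}\\
&X_{i-2}+Y_{i+1}+W_i,&&X_{i+2}+Y_i+W_i.\label{two}
\end{align}

Each item $Z_i$ or $W_i$ weighs more than $N-10L\ge N/2$. So a solution has at most one such item, and the solutions having one span a face. In these solutions the other items weigh less than $10L$ in total, so at most one is a $Y$-item. Those having a $Y$-item span a face $G_1$. In a solution from $G_1$ containing $Z_i$, the total weight of the $X$-items lies strictly between $4L-4k>3(L+k)$ and $5L$, so there are exactly four of them. In one containing $W_i$, it lies strictly between 0 and $2L$, so there is exactly one.

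For a sequence $p_0,\dots,p_k$ write $p''_i=p_{i+1}-2p_i+p_{i-1}$. For $2\le i\le k-2$ we have the identity
\begin{equation}\label{pell}
p''_{i+1}-2p''_i-p''_{i-1}=(p_{i+2}-p_{i-2})-4(p_{i+1}-p_i).
\end{equation}
Choose integers $p_i$ whose second differences are the Pell numbers $1,2,5,12,\dots$. Then $p$ is strictly convex and both sides of (\ref{pell}) vanish. Give the items $X_i$, $Y_i$, $Z_i$, $W_i$ the respective costs
$$p_i,\qquad4p_i,\qquad-4p_i-4p_{i+1},\qquad-p_{i+2}-4p_i.$$

Every solution in $G_1$ has nonnegative cost. If it contains $Z_i$, list its four $X$-indices and four copies of its $Y$-index. These eight integers sum to $8i+4$, so by convexity their $p$-values sum to at least $4p_i+4p_{i+1}$. If it contains $W_i$ and $Y_j$, its cost is $p_{5i+2-4j}+4p_j-p_{i+2}-4p_i$. This is a convex function of the integer $j$. It vanishes at $j=i$ and $j=i+1$, so it is nonnegative.

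Thus the solutions of cost zero in $G_1$ span a face $G$ of $Q(a^T,N)$. This face contains the points (\ref{one}) and (\ref{two}). For $l=2r+1$ it does not contain the solution
$$x^*=X_{l-1}+2X_l+X_{l+1}+Y_{l+1}+Z_l,$$
whose cost is $p''_l>0$. Choose an integral vector $h$ such that $h^Tx$ attains its minimum $h_0$ over $Q(a^T,N)$ exactly on $G$. After adding a multiple of $a$, we may assume $h\ge0$. The system $a^Tx=N$, $h^Tx=h_0$ satisfies (i).

Now let $g$ be any integral vector such that $g^Tx$ is constant on $G$ and has a different value at $x^*$. Let $\xi_i$ and $\zeta_i$ be its coefficients at $X_i$ and $Y_i$. By (\ref{one}) and (\ref{two}),
$$4(\xi_{i+1}-\xi_i)=\zeta_{i+1}-\zeta_i=\xi_{i+2}-\xi_{i-2}\qquad(2\le i\le k-2).$$
So (\ref{pell}) gives $\xi''_{i+1}=2\xi''_i+\xi''_{i-1}$, and consequently
$$\xi''_{i+2}+\xi''_{i-2}=6\xi''_i\qquad(3\le i\le4r-1).$$
From any such index $i$ we can move to $i+2$ or $i-2$ so that $|\xi''|$ is at least tripled. Comparing $x^*$ with the first point of (\ref{one}) shows that $\xi''_l$ is a nonzero integer. Starting at $l$, we can make $r$ moves. Hence
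\begin{equation}\label{big}
\max_i|\xi''_i|\ge3^r.
\end{equation}

This proves (iii). In (ii) the solution set is finite and nonempty, so the entries of $g$ are nonzero and of one sign, say positive. By (\ref{one}), $0<\xi_i\le g_0/4$ for all $i$. Then $|\xi''_i|\le g_0$, and (\ref{big}) proves (ii). $\square$

\paragraph{Upper bound.}
The growth in Theorem \ref{gap} has the right order. The proof uses the subadditive description of knapsack inequalities; see [9].

\begin{theorem}\label{upper}
Let $a$ be a positive integral vector, $N\ge1$ an integer, and $G$ a nonempty face of $Q(a^T,N)$. Then $G$ is the set of minimum points over $Q(a^T,N)$ of an integral penalty whose coefficients are at most $6^{N/2}+1$ in absolute value. Moreover, $G\cap M(a^T,N)=M(g^T,g_0)$ for an integral equation with $g>0$ and $g_0\le2(N+1)^26^{N/2}$.
\end{theorem}
Proof. Let $h^Tx$ be least exactly on $G$. Let $\Sigma$ be the set of integers $s\in[1,N]$ with $M(a^T,s)\ne\emptyset$, and let $\mu(s)$ be the minimum of $h^Tx$ over $M(a^T,s)$. For a function $\nu$ on $\Sigma$ put
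$$\sigma_\nu(s,t)=\nu(s)+\nu(t)-\nu(s+t)\qquad(s,t,s+t\in\Sigma).$$
Clearly $\sigma_\mu\ge0$. Consider the linear system in $\nu$ that requires $\sigma_\nu=0$ where $\sigma_\mu=0$, and $\sigma_\nu\ge1$ elsewhere. A multiple of $\mu$ solves it.

A minimal face of the solution set is an affine space defined by independent tight constraints. Choose a nonsingular square submatrix of these constraints of full order, and set the other unknowns to zero. Apply Cramer's rule and multiply by the absolute value of the denominator. We obtain an integral solution $\nu$. Its nonzero values are, up to sign, determinants of order at most $N$ with rows of squared length at most 6. Hadamard's inequality gives $|\nu(s)|\le6^{N/2}$.

For $a_j\le N$ put $\bar h_j=\nu(a_j)$ if $h_j=\mu(a_j)$, and $\bar h_j=\nu(a_j)+1$ otherwise. For $a_j>N$ put $\bar h_j=0$. Let $x\in M(a^T,N)$ consist of the items $j_1,\dots,j_l$, and let $s_i$ be the weight of the first $i$ of them. Then
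$$h^Tx-\mu(N)=\sum_{i=1}^l\bigl(h_{j_i}-\mu(a_{j_i})\bigr)+\sum_{i=1}^{l-1}\sigma_\mu(s_i,a_{j_{i+1}}).$$
The same identity holds for $\bar h$ and $\nu$. All terms on the right are nonnegative, and corresponding terms of the two identities vanish together. So $\bar h^Tx$ attains its minimum $\nu(N)$ exactly on $G$.

Put $C=\lfloor6^{N/2}\rfloor+1$, $H=C(N+2)+1$, $g=Ha+\bar h$ and $g_0=HN+\nu(N)$. If $x\ge0$ is integral and $s=a^Tx\ne N$, then
$$|\bar h^Tx-\nu(N)|\le C(s+1)\le C(N+2)|s-N|<H|s-N|.$$
So $g^Tx=g_0$ holds exactly when $a^Tx=N$ and $\bar h^Tx=\nu(N)$. Finally, $g>0$ and $g_0\le C(N+1)^2+N\le2(N+1)^26^{N/2}$. $\square$
\medskip

These two theorems also apply to the master knapsack polytope $Q((1,2,\dots,N),N)$ studied in [9]. The weights in the proof of Theorem \ref{gap} are distinct, so the face $G$ constructed there is a face of this polytope. Some facet contains $G$ and misses $x^*$, and (\ref{big}) holds for every integral inequality defining that facet. Together with Theorem \ref{upper}, this shows that the least bound on integral coefficients sufficient to write all the facets is $2^{\Theta(N)}$.

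\paragraph{References.}
{\small
\begin{enumerate}
\item[{[1]}] J.M. Anthonisse, A note on equivalent systems of linear Diophantine equations, Z. Oper. Res. 17 (1973), 167--177.
\item[{[2]}] F. Glover, D.A. Babayev, New results for aggregating integer-valued equations, Ann. Oper. Res. 58 (1995), 227--242.
\item[{[3]}] S.I. Veselov, On reduction integer programs to knapsack problem, arXiv:0806.3853 (2008).
\item[{[4]}] S.I. Veselov, A.Yu. Chirkov, D.V. Gribanov, Aggregation of equations in integer programming, University Proceedings, Volga Region, Physical and Mathematical Sciences (2016), no.~2, 5--12.
\item[{[5]}] S. Fiorini, K. Pashkovich, Uncapacitated flow-based extended formulations, Math. Program. 153 (2015), 117--131.
\item[{[6]}] T. Rothvoss, The matching polytope has exponential extension complexity, J. ACM 64 (2017), article 41.
\item[{[7]}] M. Cygan et al., On problems as hard as CNF-SAT, ACM Trans. Algorithms 12 (2016), article 41.
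\item[{[8]}] M. Jerrum, M. Snir, Some exact complexity results for straight-line computations over semirings, J. ACM 29 (1982), 874--897.
\item[{[9]}] J. Ar\'aoz, L. Evans, R.E. Gomory, E.L. Johnson, Cyclic group and knapsack facets, Math. Program. 96 (2003), 377--408.
\end{enumerate}}

\end{document}
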